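# The Prokhorov Distance Between the Uniform Law on the Cube and its Empirical Measure via One Integration by Parts

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of Massart's almost sure bounds for the Prokhorov distance between the uniform law on $[0,1]^d$, $d\ge2$, and the empirical measure of $n$ independent observations from it. For the upper bound, one integration by parts against an explicit vector field reduces the problem to Bernstein's inequality for a single sum, in all dimensions at once. The same reduction gives Massart's upper bound for weakly dependent observations, under his hypothesis $H(\alpha,\beta)$.

## 1. Introduction

Fix $d\ge2$ and let $P$ be Lebesgue measure on $I=[0,1]^d$. Consider random points $x_1,x_2,\dots$ of $I$, each with law $P$, and put $P_n=\frac1n\sum_{i\le n}\delta_{x_i}$. We write $|\cdot|$ for the supremum norm, $A^\varepsilon$ for the open $\varepsilon$-neighbourhood of a set $A$, $Qg$ for $\int g\,dQ$, and $Lx$ for $\log(x\vee e)$. Our subject is the Prokhorov distance

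$$\rho_n=\inf\{\varepsilon>0:\ P_n(A)\le P(A^\varepsilon)+\varepsilon\ \text{ for all Borel sets }A\}.$$

Dudley (1969) asked for its order of magnitude, and Massart (1988) found it up to a power of $Ln$. For independent observations, Massart's proof combines the Komlós–Major–Tusnády approximation, a reduction to the plane, a decomposition into Jordan domains, an entropy bound for these domains, and chaining. The exact orders were later obtained from the theory of matchings.

*In the Case Where $d\ge3$*

The order is $(Ln/n)^{1/d}$ (Shor and Yukich (1991)). The simplest proof of the upper bound that we know of is due to García Trillos and Slepčev (2015). Following Ajtai, Komlós and Tusnády (1984), they bisect the cube repeatedly, transport mass inside each box, and control all boxes of all generations simultaneously.

*In the Case Where $d=2$*

The order is $(Ln)^{3/4}n^{-1/2}$ (Leighton and Shor (1989), Yukich (1989)). Here the generation-by-generation estimates of García Trillos and Slepčev add up to $(Ln)^{3/2}n^{-1/2}$, which is weaker than Massart's bound. For this case they turn to generic chaining over lattice curves, after Talagrand (1994). The recent work of Cheng, Otto, Palmieri and Wachtel (2026) on the limiting constant for the $\infty$-transport distance again uses strong approximation.

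To treat dependent observations we need Massart's hypothesis. Given $0<\alpha\le2$ and $\beta\ge0$, say that $H(\alpha,\beta)$ holds if there are positive constants $c,c',c''$ such that

$$\Pr\big(\sqrt n\,|(P_n-P)(A)|>t\sigma(L\sigma^{-1})^\beta\big)\le c'\exp(-ct^\alpha)$$

for all $n$, all Borel $A$, and all $t,\sigma>0$ with $P(A)(1-P(A))\le\sigma^2$ and $t\le c''\sqrt n\,\sigma/Ln$.

### Statement of the results

**Theorem 1** (Independent observations). *Let $d\ge2$ and let the $x_i$ be independent. Almost surely,*

(a) $\displaystyle\liminf_n\ (n/Ln)^{1/d}\rho_n\ge 1/4$,

(b) $\displaystyle\limsup_n\ (n/(Ln)^2)^{1/d}\rho_n\le 24$.

*When $d\ge3$, (b) remains true with $Ln$ in place of $(Ln)^2$.*

**Theorem 2** (Weakly dependent observations). *Let $d\ge2$ and suppose that $H(\alpha,\beta)$ holds. There is a finite constant $C$, depending only on $d$ and the constants of the hypothesis, such that almost surely*

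$$\limsup_n\ \big(n/(Ln)^{2+2/\alpha+2\beta}\big)^{1/d}\rho_n\le C.$$

### Comments

These statements contain Theorems 1 and 2 of Massart (1988) in full, together with the exact order for $d\ge3$. None of the rates is new, and for $d=2$ we obtain Massart's exponent $1$, not the later sharp exponent $3/4$.

The contribution is the proof. It has no Gaussian approximation, entropy estimate, chaining, hierarchy of partitions or marriage theorem. Section 2 removes the supremum over Borel sets by calculus. What remains for Theorem 1(b) is to compute one variance, and the plane is special only because $\int_r^1s^{1-d}ds$ is then a logarithm. Beyond basic measure theory and calculus, we use only the two classical inequalities stated in the Appendix.

Several of the ideas come from earlier work.

- The closest antecedent of Lemma 1 is Sodin and Tsirelson (2008). They bound the $\infty$-transport distance by the supremum of a smoothed vector field with prescribed divergence, using a lemma of Laczkovich (1992). Related deterministic bounds are Lemma 2 of Cheng et al. (2026) and the smoothing inequalities of Borda and Cuenin (2025).
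- For transport costs of finite order, the linearization of Caracciolo, Lucibello, Parisi and Sicuro (2014) was made rigorous by Ambrosio, Stra and Trevisan (2019). Short Fourier proofs on the torus were given by Bobkov and Ledoux (2021) and Divol (2021).
- Ambrosio and Glaudo (2019) apply Bernstein's inequality pointwise to derivatives of a smoothed potential, and then pass to a net.
- Our lower bound is the familiar argument by empty regions.

We add two simplifications. First, the field need not be a gradient. A point-source field written in the supremum norm is periodic and has the closed form (2.2), so no Green function or heat kernel has to be estimated. Second, the error term in Lemma 1 is an integral instead of a supremum. The Prokhorov distance tolerates such an error, so the field has to be controlled at only one point at a time.

## 2. Reduction to a Single Sum

No independence is assumed in this section. Fix $0<r<1$.

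Let $T=\mathbb R^d/(2\mathbb Z)^d$, with points represented in $[-1,1]^d$. For $z\in T$, let $|z|$ be the norm of this representative, so that $|z-y|$ is the distance on $T$. Let $\lambda$ be the uniform probability on $T$. A ball of radius $r$ then has measure $r^d$. Derivatives of Lipschitz functions are understood almost everywhere.

**Lemma 1.** *Let $\nu$ be a probability on $T$, and let $V:T\to\mathbb R^d$ be a Lipschitz field whose divergence is*

$$D(z)=r^{-d}\,\nu\{y:|z-y|<r\}-1 .$$

*Then, for every Borel set $B\subset T$,*

$$\nu(B)\le\lambda(B^{2r})+\int_T\big(|V|/r+|D|-1\big)_+\,d\lambda .$$

*Proof of Lemma 1.* We may assume $B\ne\emptyset$. The ball of radius $r$ about any point of $B$ lies in $B^r$, so Fubini's theorem gives $\nu(B)\le\int_{B^r}(1+D)\,d\lambda$. Put

$$S=B^{2r}\setminus B^r,\qquad \varphi(z)=\min\big(1,\,(2-\operatorname{dist}(z,B)/r)_+\big).$$

The function $\varphi$ is $(1/r)$-Lipschitz with values in $[0,1]$. It equals $1$ on $B^r$ and $0$ outside $B^{2r}$. Hence $|\nabla\varphi\cdot V|\le|V|/r$, and $\nabla\varphi=0$ almost everywhere outside $S$, where $\varphi$ is extremal. Integrating by parts on $T$ in the last step,

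$$
\begin{aligned}
\nu(B)-\lambda(B^{2r})&\le\int_{B^r}D\,d\lambda-\lambda(S)\\
&=\int_T\varphi D\,d\lambda-\int_S(\varphi D+1)\,d\lambda\\
&=\int_S\big(-\nabla\varphi\cdot V-\varphi D-1\big)\,d\lambda .
\end{aligned}
$$

The last integrand is at most $|V|/r+|D|-1$. □

(2.1) *Definition.* Put $G(s)=r^{-1}(s\vee r)^{1-d}$ for $s\ge0$. This function is nonincreasing and bounded by $r^{-d}$. Let $\mathscr G_r$ be the class of Borel functions $g$ on $I$ such that $Pg=0$ and, for some $w\in I$,

$$|g(x)|\le G(|x-w|)\quad\text{for all }x\in I .$$

Note that in the next lemma the supremum stands outside the probability.

**Lemma 2.** *Whatever the dependence between the $x_i$,*

$$\Pr(\rho_n>2r)\le(d+1)\,r^{-d-1}\sup_{g\in\mathscr G_r}\Pr\big(|P_ng|>\tfrac12\big).$$

*Proof of Lemma 2. The field.* For $z\in[-1,1]^d$ set

$$K(z)=\frac zd\,\Big((|z|\vee r)^{-d}-1\Big).\tag{2.2}$$

This field is Lipschitz and vanishes when $|z|=1$, so it is a Lipschitz field on $T$. Euler's identity for homogeneous functions gives $z\cdot\nabla|z|^{-d}=-d|z|^{-d}$, that is, $\operatorname{div}(|z|^{-d}z)=0$ away from the origin. Therefore the divergence of $K$ is

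$$k(z)=r^{-d}\,\mathbf 1_{\{|z|<r\}}-1 .$$

Let $h$ be any of the $d+1$ functions $k,\ K_1/r,\dots,K_d/r$. The formulas show that

$$\lambda h=0\qquad\text{and}\qquad|h(z)|\le G(|z|),\tag{2.3}$$

where we use that $K$ is odd and that $G\ge1$ on $[0,1]$.

*From the torus to the cube.* The folding map $\pi(z)=(|z_1|,\dots,|z_d|)$ from $T$ to $I$ is $1$-Lipschitz and sends $\lambda$ to $P$. For $\theta\in\{-1,1\}^d$, let $\theta x$ denote the coordinatewise product, and put

$$\nu=\frac1{n2^d}\sum_{i\le n}\sum_\theta\delta_{\theta x_i},\qquad V=K*\nu,\qquad D=k*\nu,\qquad W=|V|/r+|D| .$$

Then $\pi$ sends $\nu$ to $P_n$, and $\nu,V,D$ satisfy the assumptions of Lemma 1. Given a Borel set $A$, apply that lemma to $B=\pi^{-1}(A)$. Since $B^{2r}\subset\pi^{-1}(A^{2r})$, we get

$$P_n(A)\le P(A^{2r})+R,\qquad R=\int_T(W-1)_+\,d\lambda .$$

As $R$ does not depend on $A$, the event $\rho_n>2r$ forces $R>2r$. Moreover $W\le2r^{-d}$ by (2.3). Markov's inequality and Fubini's theorem now give

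$$\Pr(\rho_n>2r)\le\frac{ER}{2r}\le r^{-d-1}\sup_{z\in T}\Pr(W(z)>1).$$

*A fixed point $z$.* If $W(z)>1$, then $|h*\nu(z)|>\frac12$ for one of the $d+1$ functions $h$. Now

$$h*\nu(z)=P_ng,\qquad\text{where}\quad g(x)=2^{-d}\sum_\theta h(z-\theta x).$$

We have $Pg=\lambda h=0$. Since $\pi$ is $1$-Lipschitz, $|z-\theta x|\ge|\pi(z)-x|$ for $x\in I$, and so $|g(x)|\le G(|x-\pi(z)|)$ by (2.3). Thus $g\in\mathscr G_r$, and the lemma follows. □

## A. The Independent Case

In Sections 3 and 4 the $x_i$ are independent.

## 3. The Lower Bound (Proof of Theorem 1(a))

By the Borel–Cantelli lemma, it suffices to prove the following estimate.

**Proposition 1.** *For all large $n$,*

$$\Pr\big(\rho_n<\tfrac14(Ln/n)^{1/d}\big)\le\exp\big(-8\sqrt n/(Ln)^2\big).$$

*Proof of Proposition 1.* Put $\varepsilon=\frac14(Ln/n)^{1/d}$, $a=2^{-d}$ and $p=(2\varepsilon)^d=aLn/n$. Let $F=\{x_1,\dots,x_n\}$, and let $Y=1-P(F^\varepsilon)$ be the uncovered volume. Since $P_n(F)=1$, the inequality $\rho_n<\varepsilon$ implies $Y\le\varepsilon$.

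A ball of radius $\varepsilon$ has $P$-measure at most $p$. Hence moving one observation changes $Y$ by at most $p$, and by Fubini's theorem

$$EY\ge(1-p)^n=(1+o(1))\,n^{-a}.$$

Because $a<1/d$ and $a\le1/4$, we have $EY-\varepsilon\ge\frac12n^{-1/4}$ for large $n$. The bounded differences inequality (A.2) yields

$$\Pr(Y\le\varepsilon)\le\exp\Big(-\frac{n^{-1/2}}{2np^2}\Big)\le\exp\big(-8\sqrt n/(Ln)^2\big).\qquad\square$$

## 4. The Upper Bound (Proof of Theorem 1(b))

**Proposition 2.** *Let $0<r<1$. Put $\kappa=\log(e/r^2)$ if $d=2$, and $\kappa=4$ if $d\ge3$. For every $n$,*

$$\Pr(\rho_n>2r)\le2(d+1)\,r^{-d-1}\exp\Big(-\frac{n(r/2)^d}{9\kappa}\Big).$$

*Proof of Proposition 2.* Every $g\in\mathscr G_r$ is centred, is bounded in absolute value by $b=r^{-d}$, and satisfies

$$Pg^2\le\int_{[-1,1]^d}G(|y|)^2\,dy=2^d\Big(r^{-d}+\frac d{r^2}\int_r^1s^{1-d}\,ds\Big)\le2^d\kappa\, r^{-d}=:v .$$

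Since $4b/3\le v$, Bernstein's inequality (A.1) gives

$$\Pr\big(|P_ng|>\tfrac12\big)\le2\exp\Big(-\frac n{8v+4b/3}\Big)\le2\exp\Big(-\frac n{9v}\Big).$$

Now apply Lemma 2. □

To finish the proof of Theorem 1, take

$$r=12\,Ln/\sqrt n\quad\text{if }d=2,\qquad\qquad r=12\,(Ln/n)^{1/d}\quad\text{if }d\ge3,$$

with $n$ so large that $r<1$. In the first case $\kappa\le Ln$. In both cases $n(r/2)^d/(9\kappa)\ge4Ln$ and $r^{-d-1}\le n^{3/2}$. Hence $\Pr(\rho_n>2r)=O(n^{-5/2})$, and the Borel–Cantelli lemma gives (b) together with its improvement for $d\ge3$. □

## B. The Weakly Dependent Case

We now replace independence by $H(\alpha,\beta)$. Lemma 2 still applies. Since the hypothesis concerns sets, we decompose $g$ into its level sets.

## 5. Proof of Theorem 2

Choose a constant $U\ge1$ such that

$$\sqrt U\ge(5/c)^{1/\alpha}\max\big(2^{d+3},\,1/c''\big),\tag{5.1}$$

and put

$$r=\Big(\frac{U(Ln)^{2+2/\alpha+2\beta}}n\Big)^{1/d},\qquad b=r^{-d},\qquad t=(5Ln/c)^{1/\alpha},\qquad\tau=\frac{t\,(Ln)^\beta}{\sqrt n}.$$

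Take $n$ so large that $r<1$. Then $1<b\le n$.

Fix $g\in\mathscr G_r$, with centre $w$ as in (2.1). For $0<u<b$, let $A_u^\pm=\{x\in I:\pm g(x)>u\}$. Both sets lie in the ball of radius $r(b/u)^{1/(d-1)}$ about $w$. Since $d/(d-1)\le2$, it follows that

$$P(A_u^\pm)\le\sigma(u)^2,\qquad\text{where}\quad\sigma(u)=\min\big(1,\,2^{d/2}\sqrt b/u\big).$$

Splitting the integral at $u=1$ gives

$$\int_0^b\sigma(u)\,du\le1+2^{d/2}\sqrt b\,\log b\le2^d\sqrt b\,Ln .$$

Hence, by (5.1),

$$2\tau\int_0^b\sigma(u)\,du\le2^{d+1}(5/c)^{1/\alpha}U^{-1/2}\le\tfrac14 .\tag{5.2}$$

We also have $\sigma(u)\ge b^{-1/2}$. Therefore $L(\sigma(u)^{-1})\le Ln$ and, by (5.1) again,

$$c''\sqrt n\,\sigma(u)/Ln\ge c''\sqrt U\,(Ln)^{1/\alpha+\beta}\ge t .$$

So $H(\alpha,\beta)$ applies to $A_u^\pm$ with the pair $(t,\sigma(u))$. It shows that each of the variables

$$X_u^\pm=\big(|(P_n-P)(A_u^\pm)|-\tau\sigma(u)\big)_+$$

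is nonzero with probability at most $c'n^{-5}$. As $X_u^\pm\le1$, we get $EX_u^\pm\le c'n^{-5}$.

Finally, $Pg=0$ and $g=\int_0^b(\mathbf 1_{A_u^+}-\mathbf 1_{A_u^-})\,du$. Thus (5.2) gives

$$|P_ng|\le\tfrac14+\int_0^b(X_u^++X_u^-)\,du ,$$

and by Markov's inequality $\Pr(|P_ng|>\frac12)\le8bc'n^{-5}\le8c'n^{-4}$. Since $r^{-d-1}\le n^{3/2}$, Lemma 2 yields

$$\Pr(\rho_n>2r)\le8(d+1)\,c'\,n^{-5/2}.$$

The Borel–Cantelli lemma proves Theorem 2 with $C=2U^{1/d}$. □

*Comment.* Since $0\le\rho_n\le1$ and every exceptional probability above is $O(n^{-5/2})$, the bounds of Theorems 1 and 2 also hold for $E\rho_n$, under the same hypotheses.

## Appendix

Both inequalities below can be found in Boucheron, Lugosi and Massart (2013), Chapters 2 and 6.

**(A.1) Bernstein's inequality.** *Let $\xi_1,\dots,\xi_n$ be independent and centred, with $|\xi_i|\le b$ and $E\xi_i^2\le v$. For $t>0$,*

$$\Pr\Big(\Big|\frac1n\sum_{i\le n}\xi_i\Big|>t\Big)\le2\exp\Big(-\frac{nt^2}{2v+2bt/3}\Big).$$

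**(A.2) The bounded differences inequality** (McDiarmid (1989)). *Let $Y$ be a measurable function of $n$ independent variables that changes by at most $p$ when any one of them is changed. For $t>0$,*

$$\Pr(Y\le EY-t)\le\exp\big(-2t^2/(np^2)\big).$$

## References

1. Ajtai, M., Komlós, J., Tusnády, G.: On optimal matchings. Combinatorica **4**, 259–264 (1984)
2. Ambrosio, L., Glaudo, F.: Finer estimates on the 2-dimensional matching problem. J. Éc. Polytech. Math. **6**, 737–765 (2019)
3. Ambrosio, L., Stra, F., Trevisan, D.: A PDE approach to a 2-dimensional matching problem. Probab. Theory Relat. Fields **173**, 433–477 (2019)
4. Bobkov, S.G., Ledoux, M.: A simple Fourier analytic proof of the AKT optimal matching theorem. Ann. Appl. Probab. **31**, 2567–2584 (2021)
5. Borda, B., Cuenin, J.-C.: Smoothing inequalities for transport metrics in compact spaces. arXiv:2510.21380 (2025)
6. Boucheron, S., Lugosi, G., Massart, P.: Concentration inequalities. Oxford: Oxford University Press 2013
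7. Caracciolo, S., Lucibello, C., Parisi, G., Sicuro, G.: Scaling hypothesis for the Euclidean bipartite matching problem. Phys. Rev. E **90**, 012118 (2014)
8. Cheng, X., Otto, F., Palmieri, M., Wachtel, A.: A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680 (2026)
9. Divol, V.: A short proof on the rate of convergence of the empirical measure for the Wasserstein distance. arXiv:2101.08126 (2021)
10. Dudley, R.M.: The speed of mean Glivenko–Cantelli convergence. Ann. Math. Stat. **40**, 40–50 (1969)
11. García Trillos, N., Slepčev, D.: On the rate of convergence of empirical measures in ∞-transportation distance. Can. J. Math. **67**, 1358–1383 (2015)
12. Laczkovich, M.: Uniformly spread discrete sets in $\mathbb R^d$. J. London Math. Soc. (2) **46**, 39–57 (1992)
13. Leighton, T., Shor, P.: Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. Combinatorica **9**, 161–187 (1989)
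14. Massart, P.: About the Prohorov distance between the uniform distribution over the unit cube in $\mathbb R^d$ and its empirical measure. Probab. Theory Relat. Fields **79**, 431–450 (1988)
15. McDiarmid, C.: On the method of bounded differences. In: Surveys in combinatorics, pp. 148–188. Cambridge: Cambridge University Press 1989
16. Shor, P.W., Yukich, J.E.: Minimax grid matching and empirical measures. Ann. Probab. **19**, 1338–1348 (1991)
17. Sodin, M., Tsirelson, B.: Uniformly spread measures and vector fields. arXiv:0801.2505 (2008)
18. Talagrand, M.: Matching theorems and empirical discrepancy computations using majorizing measures. J. Am. Math. Soc. **7**, 455–537 (1994)
19. Yukich, J.E.: Optimal matching and empirical measures. Proc. Am. Math. Soc. **107**, 1051–1059 (1989)
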